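# What Attention Between Concept Signatures Measures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Meka, Panigrahy and Shah represent a concept by the null space of its moment matrix, and they group concepts by the cosine similarity of these signatures. We ask which geometric relation between two concepts this score measures when the feature degree $\ell$ is large. We answer the question for all algebraic concepts, singular or not. If the complex projective closures of the concepts are disjoint, the overlap of their signatures decays exponentially. Otherwise it is asymptotic to $c\,\ell^\alpha(\log \ell)^\beta$, and the principal angles between the signatures have a limit law. The exponent $\alpha$ is rational and can exceed the dimension of the intersection. For smooth concepts it is given by a log canonical threshold. As a consequence, for smooth concepts meeting in the expected dimension, intersecting signatures with a fixed numerical tolerance gives a space of the right order of dimension exactly when the intersection has rational singularities.

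## 1 Introduction

The framework of Li, Meka, Panigrahy and Shah [LMPS23] builds abstract concepts in two steps. Each concept is summarized by its *signature*, the projection onto the null space of a polynomial moment matrix. Attention then groups signatures of high cosine similarity, and each group becomes a concept of the next layer. The abstractions that can be discovered therefore depend on what makes two signatures similar.

That paper studies the score for hypersurfaces whose degree equals the feature degree, and for linear manifolds [LMPS23, Lemmas 4.1 and C.2]. In the linear case it is bounded below in terms of the dimension of the intersection. This suggests that attention measures how much two concepts intersect. Yet the main example there groups concentric circles, which never meet in the plane. So we ask:

> Fix two concepts and let the feature degree grow. What does the attention between their signatures measure?

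It measures how closely they *touch in complex projective space*. For example, the overlap defined in Section 2 stays bounded for two circles that cross. For concentric circles of radii $r\neq s$, which are tangent at two complex points at infinity, it is asymptotic to $2\sqrt{\pi\ell}/|r^2-s^2|$.

Much is known about a single signature. Its rank is governed by a Hilbert function [PPL18]. For a smooth variety, Finski [Fin21] obtained a full expansion of the projection. For arbitrary varieties, the recent proofs of the Arveson–Douglas conjecture [BD26, DFT26a, DFT26b] show that it almost commutes with multiplication by the coordinates.

For pairs, the closest work bounds the smallest nonzero angle between the associated subspaces. It covers linear varieties [Har12], disjoint varieties [KS12], and smooth varieties that intersect cleanly [DW17]. Ioos [Ioo18] computes overlaps of related states attached to isotropic submanifolds, again for clean intersections. These hypotheses exclude tangency, which drives the new behavior here. To our knowledge, the growth of the overlap had not been determined for tangent or singular pairs.

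### 1.1 Our contribution

- **Asymptotics for every pair of concepts.** We find the asymptotics of the overlap and prove a limit law for the principal angles, with no smoothness or transversality assumption (Theorem 2.3).
- **A formula for the exponents.** They can be read from a resolution of singularities. For smooth concepts, $\alpha$ depends only on the intersection scheme (Theorem 2.4).
- **Intersections of concepts.** We determine the order of dimension returned by a numerical intersection of two signatures, and characterize when it is correct for smooth concepts meeting in the expected dimension (Theorems 3.1 and 3.2).
- **Circles and parabolas.** We give the leading term for smooth concepts, and compute it for the shapes used in the experiments of [LMPS23] (Section 4).

The results are asymptotic in $\ell$, and we prove no rate of convergence. For singular pairs we show that the leading constant exists and is positive, but give no closed formula for it.

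## 2 Overlap of the signatures of two concepts

**Notations.** We use the tensor features $\phi(x)=[1;x]^{\otimes \ell}$ of [LMPS23]. For a distribution on $\mathbb R^d$ with finite moments, $T$ is the projection onto the null space of $\mathbb E[\phi\phi^\top]$, and $F=I-T$.

Let $\mathbb P=\mathbb P^d(\mathbb C)$, with points represented by unit vectors. It carries the metric $\delta(x,y)=(1-|\langle x,y\rangle|^2)^{1/2}$ and the uniform probability measure $\mu$. A ball of radius $r\le1$ has measure $r^{2d}$. On subvarieties, $\operatorname{vol}$ is the Fubini–Study volume, normalized so that a line has volume one. We write $f\sim g$ if $f/g\to1$, and $f\asymp g$ if $f/g$ stays between positive constants. Constants may depend on the concepts.

The *variety* of a concept is the smallest algebraic set $X\subseteq\mathbb P$ that contains $[1:x]$ for every $x$ in the support. A form vanishes on the support exactly when it vanishes on $X$. So, after complexifying, $F$ is the projection $F_X$ onto $\operatorname{span}\{x^{\otimes\ell}:x\in X\}$. We define $F_X$ in this way for every nonempty algebraic set $X\subseteq \mathbb P$, and put $T_X=I-F_X$.

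**Definition 2.1 (Overlap).** Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of $F_XF_Y$, that is, the cosines of the principal angles. The *overlap* is
$$A_\ell(X,Y)=\operatorname{tr}(F_XF_Y)=\sum_i\sigma_i^2 .$$

If $F_X,F_Y$ have ranks $r_X,r_Y$ and $D=(d+1)^\ell$, the cosine similarity of $T_X$ and $T_Y$ is
$$\frac{D-r_X-r_Y+A_\ell(X,Y)}{\sqrt{(D-r_X)(D-r_Y)}}. \tag{1}$$
The overlap is the only term that depends on the relative position of the concepts.

### 2.1 Warm up: linear manifolds

Let $X,Y$ be linear and meet in dimension $e\geq0$. Let $P,P'$ be the projections onto the corresponding subspaces of $\mathbb C^{d+1}$, and let $\theta_i$ be their nonzero principal angles. Then $A_\ell$ is the trace of the $\ell$-th symmetric power of $PP'$. Hence
$$\sum_\ell A_\ell t^\ell=\frac1{(1-t)^{e+1}\prod_i(1-t\cos^2\theta_i)},\qquad A_\ell\sim\frac{\ell^e}{e!\prod_i\sin^2\theta_i}.$$
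The exponent is the dimension of the intersection. The constant blows up as an angle closes, so we should expect a different exponent for tangent concepts.

### 2.2 Extending to arbitrary algebraic concepts

The right replacement for the intersection is the set of points close to both varieties. Put
$$\Delta(z)=\max\{\delta(z,X),\delta(z,Y)\},\qquad v(\varepsilon)=\mu\{z:\Delta(z)\le\varepsilon\}.$$

**Definition 2.2 (Contact exponents).** If $X\cap Y\ne\emptyset$, the *contact exponents* are the rational number $\alpha\geq 0$ and the integer $\beta\ge0$ such that
$$s^d\,v(s^{-1/2})\sim c_0\,s^\alpha(\log s)^\beta\qquad(s\to\infty)$$
for some $c_0>0$. They exist by Fact 3 in Appendix A.1.

**Theorem 2.3 (Overlap of two concepts).** *Let $X,Y\subseteq\mathbb P$ be nonempty algebraic sets.*

*(a) If $X\cap Y\neq\emptyset$, then for every integer $k\ge1$ there is $c_k\in(0,\infty)$ with*
$$\sum_i\sigma_i^{2k}\sim c_k\,\ell^\alpha(\log\ell)^\beta .$$
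*In particular $A_\ell(X,Y)\sim c_1\ell^\alpha(\log\ell)^\beta$. The probability measure that puts mass $\sigma_i^2/A_\ell$ at each $\sigma_i^2$ converges weakly on $[0,1]$.*

*(b) If $X\cap Y=\emptyset$, then $A_\ell(X,Y)^{1/\ell}\to\max_{x\in X,\,y\in Y}|\langle x,y\rangle|^2<1$.*

The proof is in Appendix A.

*Proof idea.* Degree $\ell$ features resolve distances of order $\ell^{-1/2}$. We write the trace as an integral over $z\in\mathbb P$ and magnify both varieties by $\sqrt\ell$ around $z$. Near a singularity the magnified varieties need not look linear, but they stay in a compact family. Compactness gives two uniform statements. The integrand has Gaussian decay in $\sqrt\ell\,\Delta(z)$, and it can be computed to any accuracy from polynomials of bounded degree. The second statement reduces the trace to a semialgebraic integral, whose asymptotic form is known.

### 2.3 Computing the exponents

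For reducible sets, $\{\Delta\le\varepsilon\}$ is a union over pairs of components. So $(\alpha,\beta)$ is the lexicographic maximum over the pairs that meet, and it is enough to treat irreducible varieties.

**Theorem 2.4 (Contact exponents).** *Let $X,Y$ be irreducible, of dimensions $a,b$ with $a+b\geq1$, and suppose that they meet.*

*(i) As $\varepsilon\to0$, $\operatorname{vol}\{x\in X:\delta(x,Y)\le\varepsilon\}\asymp\varepsilon^{2(a-\alpha)}|\log\varepsilon|^\beta$.*

*(ii) Take a resolution $\pi:M\to X\times Y\subseteq\mathbb P\times\mathbb P$ on which the ideal of the diagonal and the ideal of maximal minors of $d\pi$ define divisors $\sum m_iE_i$ and $\sum k_iE_i$, where $\sum E_i$ has simple normal crossings. Then*
$$\alpha=a+b-\min_{m_i>0}\frac{k_i+1}{m_i},$$
*and $\beta+1$ is the largest number of minimizing $E_i$ through one point.*

*(iii) If $X,Y$ are smooth and $Z$ is their scheme-theoretic intersection, then*
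$$\alpha=a-\operatorname{lct}(X,Z)=\sup_{m\ge0}\frac{\dim Z_m}{m+1}.$$

Here $\operatorname{lct}$ is the log canonical threshold, taken to be $0$ if $Z=X$. The jet scheme $Z_m$ consists of the points of $Z$ over $\mathbb C[t]/(t^{m+1})$. The last equality is Mustață's theorem [Mus02], and its term $m=0$ is the guess $\dim Z$ from the linear case. The $k_i$ are known as Mather discrepancies [Ish13]. Real analogues of these exponents appear in singular learning theory [Wat09].

The proof is in Appendix B. As a singular example, take the curve $(t^n,t^p)$ with coprime $n<p$, and its tangent line $x_2=0$. The volume in (i) is of order $\varepsilon^{2n/p}$, so $\alpha=1-n/p$. Thus every rational number in $(0,1)$ already occurs for plane curves.

## 3 Intersections of concepts

In [LMPS23, Proposition 4.1], two concepts are intersected by taking the null space of $T_X+T_Y$. Let $n_\ell(\eta)$ be the number of eigenvalues of this matrix that are at most $\eta$. The exact null space is dual to the space of degree $\ell$ forms modulo $I(X)+I(Y)$, so $n_\ell(0)\asymp\ell^{\dim (X\cap Y)}$. With samples or finite precision one uses a tolerance $\eta>0$, and this can change the exponent.

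**Theorem 3.1 (Numerical intersection).** *If $X\cap Y\ne\emptyset$, then $n_\ell(\eta)\asymp\ell^\alpha(\log\ell)^\beta$ for every fixed $\eta\in(0,1)$.*

**Theorem 3.2 (When a tolerance is harmless).** *Let $X,Y$ be smooth and irreducible, and let their intersection scheme $Z$ be nonempty of dimension $\dim X+\dim Y-d$. Fix $\eta\in(0,1)$. The following are equivalent:*

1. *$A_\ell(X,Y)\asymp\ell^{\dim Z}$;*
2. *$n_\ell(\eta)\asymp n_\ell(0)$;*
3. *$Z$ is reduced and has rational singularities.*

The proofs are in Appendix C. Rational singularities are those for which a resolution $\pi:\tilde Z\to Z$ satisfies $R\pi_*\mathcal O_{\tilde Z}=\mathcal O_Z$. When the conditions fail, the exact null space makes up a vanishing fraction of the numerical one.

For example, a sphere and a tangent hyperplane in $\mathbb R^d$ share one real point. Their intersection scheme is the cone $x_1^2+\dots+x_{d-1}^2=0$ in $\mathbb P^{d-1}$. Blowing up its vertex shows that the overlap has order $\sqrt\ell$ for $d=2$, order $\ell\log\ell$ for $d=3$, and order $\ell^{d-2}$ for $d\ge4$.

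## 4 Smooth concepts and the example of circles and parabolas

**Proposition 4.1 (Leading term).** *If $X,Y$ are smooth and irreducible, of dimensions $a,b$, then*
$$A_\ell(X,Y)=(1+o(1))\,\ell^{a+b}\int_X\int_Y|\langle x,y\rangle|^{2\ell}\,d\mathrm{vol}(y)\,d\mathrm{vol}(x).$$

Now let $X\neq Y$ be smooth curves in $\mathbb P^2$. At a transversal intersection $p$, let $\theta_p$ be the Hermitian angle between the tangent directions. At a tangency $p$, choose unitary coordinates in which $p=[1:0:0]$ and the common tangent is $w_2=0$. The curves are then graphs $w_2=f(w_1)$ and $w_2=g(w_1)$, and we write $f-g=\gamma_pw_1^{q_p}+\cdots$ with $\gamma_p\neq0$.

**Corollary 4.2 (Plane curves).**
$$A_\ell(X,Y)\sim\sum_{p\text{ transversal}}\frac1{\sin^2\theta_p}+\sum_{p\text{ tangent}}\Gamma\Big(1+\frac1{q_p}\Big)|\gamma_p|^{-2/q_p}\,\ell^{1-1/q_p}.$$

Write $C_r$ for the circle $x_1^2+x_2^2=r^2$ and $P_h$ for the parabola $x_2=x_1^2+h$. Appendix D proves the two statements above and derives this table.

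| Pair | Complex intersection | Overlap |
|---|---|---|
| $C_r,C_s$ with $r\ne s$ | two tangencies at infinity | $\sim 2\sqrt\pi\,\lvert r^2-s^2\rvert^{-1}\ell^{1/2}$ |
| $P_h,P_{h'}$ with $h\neq h'$ | one fourfold contact at infinity | $\sim\Gamma(5/4)\,\lvert h-h'\rvert^{-1/2}\ell^{3/4}$ |
| $C_r,P_h$ with $r\in\mathbb Z_{>0}$, $h\in\mathbb Z+\frac12$ | four transversal points | finite limit |
| non-tangent circles with different centers | four transversal points | finite limit |

Every smooth conic has $r_X=2\ell+1$, so by (1) attention ranks conics by overlap. Consider finitely many $C_r$ with integer radii and $P_h$ with half-integer shifts, a dataset of the type in [LMPS23, Section 6]. For all large $\ell$, each circle ranks all the circles above all the parabolas, and each parabola ranks all the parabolas above all the circles. The experiments there observe such a grouping with quadratic features.

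The last row shows the limit of this effect. Two circles in general position have bounded overlap, just as a circle and a parabola do. At high degree, the growing overlap within each family comes from tangency at infinity, and sharing a shape is not enough to produce it.

## A Overlap of the signatures of two concepts

### A.1 Results that we use

**Fact 1** (Privileged neighborhoods [Dou66, §7]). Let $\mathcal O^q\to\mathcal O^p\to\mathcal O$ be an exact sequence of analytic sheaves near a point of $\mathbb C^d$. The point has arbitrarily small compact convex neighborhoods $K$ for which $B(K)^q\to B(K)^p\to B(K)$ is exact and the second map has closed range. Here $B(K)$ is the Banach space of continuous functions on $K$ that are holomorphic in the interior.

The Fock space $\mathcal F$ is the Hilbert space of entire functions on $\mathbb C^d$ in which the monomials form an orthogonal basis with $\|w^\nu\|^2_{\mathcal F}=\nu!$. Weak convergence in $\mathcal F$ implies locally uniform convergence.

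**Fact 2** (Gaussian uniqueness [BD26, Proposition 4.2]; a second proof is in [DFT26b, §6]). Let $J$ be an ideal of $\mathbb C[w]$. If $f\in\mathcal F$ is a locally uniform limit of elements of $J$ and is orthogonal to $J$, then $f=0$.

By subtracting an orthogonal projection, it follows that every $f\in\mathcal F$ that is a locally uniform limit of elements of $J$ lies in the norm closure of $J$.

**Fact 3** ([CLR00]). Let $\xi$ be a bounded real semialgebraic function on $\mathbb P\times[1,\infty)$. Then $\int\xi(z,s)\,d\mu(z)$ is a polynomial in globally subanalytic functions of $s$ and their logarithms. By Puiseux expansion, it either vanishes for large $s$ or is asymptotic to $c\,s^r(\log s)^n$ with $c\ne0$, $r\in\mathbb Q$ and $n\in\mathbb Z_{\ge0}$.

If $X$ and $Y$ meet, then $v(\varepsilon)\ge\varepsilon^{2d}$ for $\varepsilon\leq 1$. So Fact 3 justifies Definition 2.2, and it also gives
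$$v(2\varepsilon)\le Cv(\varepsilon)\quad\text{for all }\varepsilon>0. \tag{2}$$

### A.2 The signature near a point

Let $H_\ell$ be the space of degree $\ell$ forms on $\mathbb C^{d+1}$, with orthogonal monomials and $\|x^\nu\|^2=\nu!/\ell!$. Its dimension is $N_\ell\sim\ell^d/d!$. The unit vector $e_z=\langle\cdot,z\rangle^\ell$ satisfies $\langle f,e_z\rangle=f(z)$.

The map $z^{\otimes\ell}\mapsto e_z$ extends to a conjugate-linear isometry from symmetric tensors onto $H_\ell$. We may therefore regard $F_X$ as the projection of $H_\ell$ whose kernel consists of the forms vanishing on $X$. By Schur's lemma,
$$N_\ell\int e_ze_z^*\,d\mu(z)=I. \tag{3}$$

Choose unitary matrices $U_z$ with first column $z$, semialgebraically in $z\in\mathbb P$. For $s>0$ put
$$X_{z,s}=\{w\in\mathbb C^d:[U_z(1,w/\sqrt s)]\in X\}.$$
A *view* of $X$ is a set $(gX)\cap\mathbb C^d$ with $g\in GL_{d+1}(\mathbb C)$, where $\mathbb C^d$ is the chart $x_0=1$. Each $X_{z,s}$ is a view, and so is each dilate of a view.

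The substitution $f\mapsto f(U_z(1,w/\sqrt\ell))$ sends $e_z$ to $1$. It identifies $H_\ell$ with the polynomials of degree at most $\ell$, where the monomials are orthogonal and
$$\|w^\nu\|_\ell^2=\nu!\prod_{i<|\nu|}(1-i/\ell)^{-1}.$$
As $\ell$ grows, this norm decreases to the Fock norm. Its value at $\ell=|\nu|$ gives
$$\|w^\nu\|_\ell\le|\nu|^{|\nu|/2}. \tag{4}$$

For a view $V$ and a polynomial $p$ of degree at most $\ell$, let $Q^V_\ell p$ be the polynomial of degree at most $\ell$ that agrees with $p$ on $V$ and has least norm $\|\cdot\|_\ell$. The map $Q^V_\ell$ is an orthogonal projection.

If no component of $X$ lies in the hyperplane $z^\perp$, the substitution turns $F_X$ into $Q^V_\ell$ with $V=X_{z,\ell}$. This condition holds for almost every $z$.

### A.3 Compactness of the views

For a row $G$ of polynomials, we say that $f$ is *locally in* $(G)$ if near each point $f=Gh$ for a holomorphic column $h$. Versions of the next lemma appear in [BD26, §3] and [DFT26b, §3.3]. We include a proof of the form we need.

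**Lemma A.1.** *Every sequence of views of $X$ has a subsequence $V_n$ with the following properties. The ideal of $V_n$ is generated by a row $G_n$ of fixed length and bounded degree, and $G_n$ converges coefficientwise to a row $G$. If $f_n\to f$ locally uniformly on an open set $\Omega$ and each $f_n$ is locally in $(G_n)$, then $f$ is locally in $(G)$.*

*Proof.* The reduced schemes $gX$ all have the same Hilbert polynomial. The Hilbert scheme is projective, so we can pass to a convergent subsequence of its points. Let $\operatorname{Spec}\mathcal A$ be an affine neighborhood of the limit. Choose a row of generators for the ideal of the universal family in $\mathcal A[w]$, and a matrix generating their relations. By flatness this presentation remains exact at each point of $\operatorname{Spec}\mathcal A$.

Specializing gives rows $G_n\to G$ and matrices $S_n\to S$ of bounded degree, with $G_nS_n=0$ and $\ker G=\operatorname{im}S$. The last equality also holds for analytic germs, which are flat over polynomials.

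Around any point of $\Omega$, take a small $K$ as in Fact 1. By the open mapping theorem, for each $h\in B(K)^p$ there is $u\in B(K)^q$ with
$$\|h-Su\|\le C\|Gh\|,\qquad\|u\|\le C\|h\|.$$
By Cartan's Theorem B, the equation $G_nh_n=f_n$ has solutions in $B(K)^p$. Choose one whose norm is within $1$ of the infimum, and let $u_n$ correspond to it. Since $h_n-S_nu_n$ is also a solution,
$$\|h_n\|\le1+\|h_n-S_nu_n\|\le1+C\|f_n\|+C\big(\|G-G_n\|+\|S-S_n\|\big)\|h_n\|.$$
Hence the $h_n$ are bounded, and $Gh_n\to f$ in $B(K)$. The range of $G$ is closed, so it contains $f$. ∎

**Lemma A.2 (Gaussian decay).** *There is $c>0$ such that $\|F_Xe_z\|\le2e^{-c\ell\,\delta(z,X)^2}$ for all $z$ and $\ell$.*

*Proof.* We claim that there is an integer $L\ge 1$ with the following property. Every view that misses the open unit ball lies in the zero set of a polynomial $P$ with $P(0)=1$, whose degree and sum of absolute coefficients are at most $L$.

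Otherwise take a view that fails for each $L$, and apply Lemma A.1 with $f_n=1$ on the open unit ball. Then some entry $G_i$ of $G$ is nonzero at $0$. The polynomials $G_{n,i}/G_{n,i}(0)$ have bounded degrees and coefficients for large $n$, a contradiction.

Let $r=\sqrt\ell\,\delta(z,X)$, which we may assume positive. A point $w\in X_{z,\ell}$ represents a point of $X$ at distance at most $|w|/\sqrt\ell$ from $z$. So the view $r^{-1}X_{z,\ell}$ misses the open unit ball. Take its polynomial $P$ and put
$$n=\lfloor r^2/(4L^3)\rfloor,\qquad u(w)=(1-P(w/r))^n .$$
Then $u=1$ on $X_{z,\ell}$. The absolute coefficients of $(1-P)^n$ sum to at most $L^n$, and its monomials have degrees $j$ with $n\le j\le nL\le r^2/(4L^2)\le\ell$. By (4), for almost every $z$,
$$\|F_Xe_z\|\le\|u\|_\ell\le L^n\max_j(\sqrt j/r)^j\le L^n(2L)^{-n}=2^{-n}.$$
This gives the lemma for almost every $z$, and continuity gives it for all $z$. ∎

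**Lemma A.3 (Bounded degree suffices).** *For every polynomial $p$,*
$$\lim_{m\to\infty}\ \sup_{\ell\ge m}\ \sup_V\|Q^V_\ell p-Q^V_mp\|_\ell=0,$$
*where $V$ ranges over the views of $X$.*

*Proof.* Put $\rho_m(V)=\|Q_m^Vp\|_m^2$. Let $\rho(V)$ be the infimum of $\|u\|_{\mathcal F}^2$ over all polynomials $u$ that agree with $p$ on $V$. The numbers $\rho_m(V)$ decrease in $m$ and are at least $\rho(V)$.

The difference $Q_m^Vp-Q_\ell^Vp$ vanishes on $V$, so it is orthogonal to $Q^V_\ell p$. Therefore
$$\|Q^V_mp-Q^V_\ell p\|_\ell^2=\|Q_m^Vp\|_\ell^2-\rho_\ell(V)\le\rho_m(V)-\rho(V).$$

Suppose that the right side does not tend to zero uniformly in $V$. Then there are $\varepsilon>0$ and views $V_n$ with $\rho_n(V_n)>\rho(V_n)+\varepsilon$. Choose polynomials $u_n$ that agree with $p$ on $V_n$ and satisfy $\|u_n\|^2_{\mathcal F}\le\rho(V_n)+1/n$. Since $\rho(V_n)\le\|p\|_{\mathcal F}^2$, we can pass to a subsequence along which Lemma A.1 holds, $\rho(V_n)\to\bar\rho$, and $u_n\to u$ weakly in $\mathcal F$. Then $\|u\|_{\mathcal F}^2\le\bar\rho$.

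By Lemma A.1, $p-u$ is locally in $(G)$. By Theorem B it equals $G$ times an entire column, so it is a locally uniform limit of polynomials in the ideal $(G)$. Fact 2 now gives a polynomial column $h$ with $\|p-Gh\|_{\mathcal F}^2<\bar\rho+\varepsilon/2$.

The polynomials $p-G_nh$ agree with $p$ on $V_n$, have bounded degree, and converge to $p-Gh$. Hence $\limsup\rho_n(V_n)\le\bar\rho+\varepsilon/2$, a contradiction. ∎

### A.4 Many small principal angles

**Lemma A.4.** *Suppose that $X$ and $Y$ meet, and let $\eta\in(0,1)$. There is $c_\eta>0$ such that, for large $\ell$, at least $c_\eta\ell^dv(\ell^{-1/2})$ of the $\sigma_i$ are at least $1-\eta$.*

*Proof.* Choose $\tau\in(0,\frac12)$ and then $R\ge4$ so that
$$\frac{1-3\tau^2}{1+\tau^2}\ge1-\eta,\qquad\sum_{k\ge1}(2k+3)^{2d}e^{-k^2R^2/8}\le\tau^2 .$$
Let $z_1,\dots,z_n$ be a maximal $R/\sqrt\ell$-separated subset of $\{\Delta\le\tau/\sqrt\ell\}$. By maximality and (2),
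$$n\ge(\sqrt\ell/R)^{2d}\,v(\tau/\sqrt\ell)\ge c_\eta\ell^dv(\ell^{-1/2}).$$

Pick $x_i\in X$ and $y_i\in Y$ within $\tau/\sqrt\ell$ of $z_i$, with phases such that $\langle x_i,y_i\rangle\ge0$. Then
$$\langle e_{x_i},e_{y_i}\rangle\ge(1-4\tau^2/\ell)^{\ell/2}\ge1-2\tau^2 .$$
For $i\ne j$, $p\in\{x_i,y_i\}$ and $p'\in\{x_j,y_j\}$, we have $\delta(p,p')\ge\delta(z_i,z_j)/2$. Hence $|\langle e_p,e_{p'}\rangle|\le e^{-\ell\delta(z_i,z_j)^2/8}$. By comparing measures of balls, at most $(2k+3)^{2d}$ of the $z_j$ lie within $(k+1)R/\sqrt\ell$ of $z_i$.

Let $P,P':\mathbb C^n\to H_\ell$ have columns $e_{x_i}$ and $e_{y_i}$. By the choice of $R$, the off-diagonal parts of $P^*P$, $P'^*P'$ and $P^*P'$ have absolute row and column sums at most $\tau^2$. Thus $\|P\|\|P'\|\le1+\tau^2$, and every singular value of $P^*P'$ is at least $1-3\tau^2$. Since $P^*P'=P^*F_XF_YP'$, we get $\sigma_n\ge1-\eta$. ∎

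### A.5 Proof of Theorem 2.3(a)

Fix $k$ and put $\psi_\ell(z)=\operatorname{Re}\langle(F_XF_Y)^ke_z,e_z\rangle$. By (3),
$$\sum_i\sigma_i^{2k}=N_\ell\int\psi_\ell\,d\mu .$$
We show that $v(\ell^{-1/2})^{-1}\int\psi_\ell\,d\mu$ has a finite limit.

**Step 1: the tail.** Lemma A.2 gives $|\psi_\ell(z)|\le\|F_Xe_z\|\|F_Ye_z\|\le4e^{-c\ell\Delta(z)^2}$. By (2), $v(j\varepsilon)\le Cj^Cv(\varepsilon)$ for $j\geq1$. So for every integer $R\geq 1$ and all $\ell$,
$$\frac1{v(\ell^{-1/2})}\int_{\Delta>R/\sqrt\ell}|\psi_\ell|\,d\mu\le4C\sum_{j\ge R}(j+1)^Ce^{-cj^2}.$$
The right side tends to zero as $R\to\infty$. It therefore suffices to prove convergence with the integral restricted to $\{\Delta\le R/\sqrt\ell\}$, for each fixed $R$.

**Step 2: semialgebraic approximation.** Consider families $g_{z,\ell}$ of polynomials of degree at most $\ell$, defined for large $\ell$. Call a family *simple* if
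$$g_{z,\ell}=\sum_{|\nu|\le m}\xi_\nu(z,\ell)\,w^\nu$$
for a fixed $m$ and bounded semialgebraic functions $\xi_\nu:\mathbb P\times[1,\infty)\to\mathbb C$. Call it *tame* if for every $\varepsilon>0$ there is a simple $\tilde g$ with $\|g_{z,\ell}-\tilde g_{z,\ell}\|_\ell\le\varepsilon$ for all $z$ and all large $\ell$.

We claim that if $g$ is tame, then so is $Q_\ell^{X_{z,\ell}}g_{z,\ell}$. The projection is a contraction, so we may assume that $g$ is simple. By linearity we may then assume that $g=w^\nu$.

By Lemma A.3, we can replace $Q_\ell^{X_{z,\ell}}w^\nu$ by $Q_m^{X_{z,\ell}}w^\nu$ for a fixed large $m$, with an arbitrarily small uniform error. The polynomial $Q_m^{X_{z,s}}w^\nu$ is the unique solution of a semialgebraic minimization problem in a fixed number of variables, with parameters $(z,s)$. Its coefficients are semialgebraic by the Tarski–Seidenberg theorem. They are bounded because its norm is at most $\|w^\nu\|_m$. This proves the claim, and the same argument applies to $Y$.

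Now start from the constant family $1$ and apply the two projections alternately, $2k$ times in all. The result is tame. For almost every $z$, the real part of its constant coefficient is $\psi_\ell(z)$. So for each $\varepsilon>0$ there is a bounded real semialgebraic $\xi$ with
$$|\psi_\ell(z)-\xi(z,\ell)|\le\varepsilon\quad\text{for almost all }z\text{ and all large }\ell .$$

**Step 3: the limit.** The function
$$s\longmapsto\frac1{v(s^{-1/2})}\int_{\Delta\le R/\sqrt s}\xi(z,s)\,d\mu(z)$$
is bounded, by (2). It is a ratio of two functions covered by Fact 3, so it converges as $s\to\infty$. At $s=\ell$, replacing $\xi$ by $\psi_\ell$ changes it by at most $CR^C\varepsilon$. Since $\varepsilon$ is arbitrary, the corresponding sequence for $\psi_\ell$ is Cauchy.

With Step 1 and Definition 2.2, this shows that $\sum_i\sigma_i^{2k}/(\ell^\alpha(\log\ell)^\beta)$ has a finite limit $c_k$. Lemma A.4 shows that $c_k>0$. Finally, the $j$-th moment of the probability measure in the theorem tends to $c_{j+1}/c_1$. On $[0,1]$, convergence of all moments implies weak convergence. ∎

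### A.6 Proof of Theorem 2.3(b)

Let $\kappa=\max|\langle x,y\rangle|$ over $X\times Y$. Since $F_X\succeq e_xe_x^*$ and $F_Y\succeq e_ye_y^*$ for $x\in X$ and $y\in Y$, we have $A_\ell\ge\kappa^{2\ell}$.

For the upper bound we use an extension estimate of the kind due to Zhang, Bost and Randriambololona (see [Fin21, Remark 1.11]):
$$\|F_Xf\|\le e^{o(\ell)}\max_{x\in X}|f(x)|\quad\text{uniformly in }f\in H_\ell. \tag{5}$$

To prove it, let $\hat X$ be the part of the cone over $X$ inside the open unit ball. By Theorem B, restriction from the ball to $\hat X$ is a surjection between Fréchet spaces of holomorphic functions. So for each $t\in(0,1)$, the open mapping theorem gives an extension of $f|_{\hat X}$ bounded by $C_t\max_X|f|$ on the ball of radius $t$.

The degree $\ell$ part $g$ of this extension agrees with $f$ on $X$. By Cauchy's estimate, $|g|\le C_tt^{-\ell}\max_X|f|$ on the unit sphere. By (3), $\|F_Xf\|\le\|g\|\le\sqrt{N_\ell}\,C_tt^{-\ell}\max_X|f|$. Since $t$ is arbitrary, (5) follows.

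For $y\in Y$, (5) gives $\|F_Xe_y\|\le e^{o(\ell)}\kappa^\ell$. So if $\|f\|=1$, then $|(F_Xf)(y)|=|\langle f,F_Xe_y\rangle|\le e^{o(\ell)}\kappa^\ell$ on $Y$. Applying (5) for $Y$ gives $\|F_YF_X\|\le e^{o(\ell)}\kappa^\ell$. Hence $A_\ell\le N_\ell e^{o(\ell)}\kappa^{2\ell}$. ∎

## B Computing the exponents

*Proof of Theorem 2.4.* We use the classical fact that a ball of radius $r\le1$ centered on $X$ meets $X$ in volume $\asymp r^{2a}$, uniformly in the center [Chi89, §15]. The same holds for $Y$ with exponent $2b$. Put
$$\Lambda(\varepsilon)=\operatorname{vol}\{(x,y)\in X\times Y:\delta(x,y)\le\varepsilon\}.$$

Let $\Theta$ be the measure of the triples $(x,y,z)\in X\times Y\times\mathbb P$ with $\delta(x,z)\le 2\varepsilon$ and $\delta(y,z)\le2\varepsilon$. Integrating in the two orders gives
$$c\,\varepsilon^{2a+2b}v(\varepsilon)\le\Theta\le C\varepsilon^{2a+2b}v(2\varepsilon),\qquad\varepsilon^{2d}\Lambda(\varepsilon)\le\Theta\le(2\varepsilon)^{2d}\Lambda(4\varepsilon).$$
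By (2) and Definition 2.2,
$$\Lambda(\varepsilon)\asymp\varepsilon^{2(a+b-d)}v(\varepsilon)\asymp\varepsilon^{2(a+b-\alpha)}|\log\varepsilon|^\beta. \tag{6}$$

(i) Let $\tau(\varepsilon)$ be the volume in the statement. Integrating over $y$ first gives $c\,\varepsilon^{2b}\tau(\varepsilon/2)\le\Lambda(\varepsilon)\le C\varepsilon^{2b}\tau(\varepsilon)$. Now use (6).

(ii) Such a resolution exists by Hironaka's theorem. We have $\delta(x,y)=|x\wedge y|$, and the entries of $x\wedge y$ generate the ideal of the diagonal. So in adapted coordinates on $M$, the distance is comparable to $\prod|t_i|^{m_i}$. By the Cauchy–Binet formula, the volume density is comparable to $\prod|t_i|^{2k_i}$.

Normalize this density on the unit polydisc. The variables $-2m_i\log|t_i|$ with $m_i>0$ are then independent exponentials with rates $(k_i+1)/m_i$. If the least rate is $\lambda$ and it occurs $n$ times, the tail of their sum gives
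$$\int_{\prod|t_i|^{m_i}\le\varepsilon}\prod|t_i|^{2k_i}\asymp\varepsilon^{2\lambda}|\log\varepsilon|^{n-1}. \tag{7}$$
Sum over a finite cover of $M$ and compare with (6).

(iii) If $X\subseteq Y$, then $\alpha=a$ by (i). Otherwise let $f$ be a vector of local equations that cut out $Y$ submersively. Then $\delta(x,Y)\asymp|f(x)|$ locally, and $f|_X$ generates the ideal of $Z$.

Apply (7) on a log resolution of $(X,Z)$, where $m_i$ and $k_i$ are now the orders of this ideal and of the Jacobian. The least ratio $(k_i+1)/m_i$ is by definition $\operatorname{lct}(X,Z)$. By (i), $\alpha=a-\operatorname{lct}(X,Z)$, and $\beta+1$ is the largest number of minimizing divisors through a point. The formula $\operatorname{lct}(X,Z)=a-\sup_m\dim Z_m/(m+1)$ is [Mus02, Corollary 0.2]. ∎

## C Intersections of concepts

*Proof of Theorem 3.1.* Two orthogonal projections decompose simultaneously into blocks of size one and two. On a block of size two with principal cosine $\sigma$, the matrix $T_X+T_Y$ has eigenvalues $1\pm\sigma$. On a block of size one, its eigenvalue is $0$ if $F_XF_Y=1$ there, and is $1$ or $2$ otherwise.

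So $n_\ell(\eta)$ is the number of $\sigma_i$ that are at least $1-\eta$. Lemma A.4 gives the lower bound. The upper bound follows from $(1-\eta)^2n_\ell(\eta)\le A_\ell$ and Theorem 2.3. ∎

*Proof of Theorem 3.2.* The link between rational singularities and bounded fiber volumes is modeled on [AA16]. By Theorems 2.3 and 3.1, each of conditions 1 and 2 says that $(\alpha,\beta)=(\dim Z,0)$. Let $r=d-\dim Y$, so that $Z$ is a local complete intersection of codimension $r$ in $X$. The case $r=0$ is immediate, so let $r\geq1$.

Assume condition 3. Then $Z$ is normal, so its components are disjoint. They are Gorenstein with rational singularities, and hence have canonical singularities. By [Mus01, Theorem 2.1], near each component there is a log resolution of $(X,Z)$ with $(m_1,k_1)=(1,r-1)$ and $k_i\ge rm_i$ for all other $i$. The least ratio $(k_i+1)/m_i$ is therefore $r$, and only $E_1$ attains it. By the proof of Theorem 2.4(iii), $\alpha=\dim Z$ and $\beta=0$.

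Conversely, assume that $(\alpha,\beta)=(\dim Z,0)$. Theorem 2.4(iii) gives $\dim Z_1\le2\dim Z$. The fibers of $Z_1\to Z$ are the Zariski tangent spaces, so $Z$ is smooth at a general point of each component. As $Z$ is Cohen–Macaulay, it is reduced.

In a small chart of $X$ with coordinates $t$, let $f=(f_1,\dots,f_r)$ define $Z$. The residue form
$$\omega=\frac{dt_1\wedge\dots\wedge dt_{\dim X}}{df_1\wedge\dots\wedge df_r}$$
generates the dualizing sheaf $\omega_Z$. Let $0\le\chi\le1$ be continuous, with compact support in the chart and away from the singular points of $Z$. Since $f$ is a submersion at the smooth points of $Z$,
$$\lim_{\varepsilon\to0}\varepsilon^{-2r}\int_{|f|\le\varepsilon}\chi=c\int_Z\chi\,|\omega|^2,$$
where $c>0$ depends only on the dimensions. By Theorem 2.4(i), the left side is bounded independently of $\chi$. So $\omega$ is square integrable on the smooth part of $Z$ in the chart.

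A square integrable holomorphic top form extends across a proper analytic subset of a manifold. Hence $\omega$ extends holomorphically to a resolution $\pi:\tilde Z\to Z$, and $\pi_*\omega_{\tilde Z}=\omega_Z$. We finish as in Kempf's criterion [KM98, Lemma 5.12]. Grauert–Riemenschneider vanishing gives $R\pi_*\omega_{\tilde Z}=\omega_Z$. Since $Z$ is Cohen–Macaulay, duality turns this into $R\pi_*\mathcal O_{\tilde Z}=\mathcal O_Z$. ∎

## D Smooth concepts

*Proof of Proposition 4.1.* Suppose that $0<a<d$. Finski [Fin21, Theorem 1.1] studies the operator that extends a holomorphic section of $\mathcal O(\ell)$ from $X$ to $\mathbb P$ with least $L^2$ norm. He shows that it differs by $O(\ell^{-(d-a+1)/2})$ in operator norm from an explicit operator. The explicit operator transports the section along each normal vector $\zeta$ and multiplies it by $e^{-\pi\ell|\zeta|^2/2}$ and a fixed cutoff. By a Gaussian integral, it multiplies squared norms by $(1+o(1))\ell^{a-d}$, uniformly in the section.

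A form $f$ in the range of $F_X$ is the least extension of $f|_X$. By (3), its squared $L^2$ norm on $\mathbb P$ is $\|f\|^2/(d!N_\ell)$. Hence, uniformly in such $f$,
$$\|f\|^2=(1+o(1))\,\ell^a\int_X|f|^2\,d\mathrm{vol}.$$
This formula is immediate when $a=0$ or $a=d$.

The operator $W_X=\ell^a\int_Xe_xe_x^*\,d\mathrm{vol}$ vanishes on the kernel of $F_X$. Therefore $(1-o(1))F_X\preceq W_X\preceq(1+o(1))F_X$, and likewise for $Y$. The trace of a product of two positive semidefinite matrices is monotone in each factor. So $A_\ell=(1+o(1))\operatorname{tr}(W_XW_Y)$, which is the claim. ∎

*Proof of Corollary 4.2.* Outside small neighborhoods of the pairs $(p,p)$ with $p\in X\cap Y$, the integrand in Proposition 4.1 is exponentially small. In a neighborhood of radius $\varepsilon$ in a unitary affine chart at $p$, points $x,y$ with coordinates $w,w'$ satisfy
$$-\log|\langle x,y\rangle|^2=(1+O(\varepsilon))|w-w'|^2 .$$
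Each volume element there is $(1+O(\varepsilon))/\pi$ times Euclidean area.

At a transversal point, parametrize the curves by $s$ and $t$, with unit tangent vectors $u$ and $u'$. Then $|w-w'|^2=(1+O(\varepsilon))|su-tu'|^2$, and
$$\frac{\ell^2}{\pi^2}\int_{\mathbb C^2}e^{-\ell|su-tu'|^2}=\frac1{1-|\langle u,u'\rangle|^2}=\frac1{\sin^2\theta_p}.$$

At a tangency, take $w=(s,f(s))$ and $w'=(t,g(t))$. Since $|f(s)-f(t)|=O(\varepsilon)|s-t|$, we have $|w-w'|^2=(1+O(\varepsilon))(|s-t|^2+|\gamma|^2|t|^{2q})$. Here
$$\frac{\ell^2}{\pi^2}\int_{\mathbb C^2}e^{-\ell(|s-t|^2+|\gamma|^2|t|^{2q})}=\Gamma(1+1/q)\,|\gamma|^{-2/q}\,\ell^{1-1/q}.$$
Let $\ell\to\infty$ and then $\varepsilon\to0$. ∎

**Concentric circles.** In the unitary coordinates $x_0$ and $u_\pm=(x_1\pm ix_2)/\sqrt2$, the circle $C_r$ is $2u_+u_-=r^2x_0^2$. Two such circles meet only at the two points with $x_0=0$. Near either point the equation is $w_2=r^2w_1^2/2$. So $q=2$ and $\gamma=(r^2-s^2)/2$, and each point contributes $\sqrt{\pi\ell}/|r^2-s^2|$.

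**Shifted parabolas.** The curves $x_0x_2=x_1^2+hx_0^2$ meet only at $[0:0:1]$. With $w_1=x_1/x_2$ and $w_2=x_0/x_2$, the equation is $w_2=w_1^2+hw_2^2$. Thus $w_2=w_1^2+hw_1^4+\cdots$, which gives $q=4$ and $\gamma=h-h'$.

**The remaining pairs.** Substituting $P_h$ into $C_r$ gives $x_1^4+(2h+1)x_1^2+h^2-r^2=0$. This has four distinct roots unless $h^2=r^2$ or $4r^2+4h+1=0$. Neither happens for integer $r$ and half-integer $h$. Two non-tangent circles with different centers meet at their two points at infinity and at two distinct complex points of their radical axis. In both cases the conics meet in four distinct points, which are transversal by Bézout's theorem.
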